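# A Short Proof of the False Positive Bound for Classifier-Based Covariate Shift Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A covariate shift detector is useful only if it rarely raises false alarms. Jang et al. (2022) proposed a detector that applies the Clopper-Pearson test to the accuracy of a source-target classifier. Their main theorem says that, for any classifier, the false positive rate is at most $\alpha$ whenever the target distributions in the window average to the source distribution. We give a short, self-contained proof for an arbitrary fixed classifier, every window size and every $\alpha$. It uses one extremal choice and one covariance identity. The theorem can also be read as allowing the classifier to be updated inside the window, as in the original algorithm. We show that this reading is false. When no target distribution is shifted, we replace it with a sharp bound, which is less than $2\alpha$.

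## 1. Introduction

A deployed model can lose accuracy without warning when its inputs drift away from the training distribution. One way to monitor for such *covariate shift* is to ask a classifier to tell recent inputs from training inputs. Jang et al. (2022) count its correct predictions on $w$ source and $w$ target examples, and raise an alarm if the resulting Clopper-Pearson interval excludes $1/2$. Their main result (their Theorem 4.3) bounds the false positive rate by the nominal level $\alpha$.

The published proof combines a d-separation argument, a calculation of the expected accuracy, and the coverage property of the interval. The last step requires the count to be binomial, which it generally is not: a constant classifier is right exactly $w$ times. For a fixed classifier, the gap can be filled by quoting a tail comparison of Hoeffding (1956), but that theorem then carries all of the difficulty.

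We prove the comparison directly in a few lines. The false positive bound follows by computing one expectation.

**Contributions.** We give a complete proof of the false positive bound that invokes no outside theorem beyond the existence of extrema on compact sets. It consists of Eq. (2) and Appendices A.1 and A.2. The remaining material treats false negatives and online updates (Section 4), and shows which stronger claims fail (Section 5).

**Fixed classifiers vs. online classifiers.** The original theorem quantifies over a single classifier $\hat g_t$, whereas the original algorithm changes the classifier at every step. We prove the theorem in full when one classifier, chosen independently of the window, scores the window. We do not prove level $\alpha$ for the online algorithm, because it does not hold. That algorithm can exceed $\alpha$ when every target distribution equals the source, and its false positive rate can approach $1$ when only their average does.

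## 2. Related Work

**Classifier two-sample tests.** Held-out accuracy is studied as a test statistic by Lopez-Paz & Oquab (2017) and Kim et al. (2021). Lhéritier & Cazals (2018) obtain sequential tests by predicting randomly drawn labels, an idea we borrow in Appendix B.2.

**Unequal Bernoulli trials.** The closest earlier work is Hoeffding (1956), and the statement of our Lemma 1 is part of his Theorem 4. He also pointed out its use in testing; see Mattner & Tasto (2014, Remark 1.10 and Theorem 1.12) for precise versions. Going through his theorem is the shortest earlier rigorous route to the false positive bound that we know.

Hoeffding's argument has two stages. Following Tchebichef (1846), it first varies two success probabilities at a time, reducing to vectors with entries in $\{0,a,1\}$. It then analyzes the resulting shifted binomials, indexed by the numbers of zeros and ones. Gleser (1975) refines the comparison using majorization, but his range omits the thresholds nearest the mean. See Tang & Tang (2019) for a survey.

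We keep the pairwise variation and replace the second stage with a single identity. No binomial probability is evaluated, and no unimodality or majorization is needed. The identity is familiar from Stein's method (e.g., Chen, 1975). Our contribution is to apply it after deleting one deterministic trial, where it gives an immediate contradiction. We have not seen this step elsewhere.

**Martingale tails.** Stopped random walks are known to be extremal for martingales with bounded increments (e.g., Kato, 2019). Our online bound uses the same idea for a lazy walk, together with the classical reflection principle.

## 3. Sequential Covariate Shift Detection

### 3.1. Problem Formulation

Fix a window and number its steps $1,\dots,w$. At step $i$, the detector sees a source example $x_i\sim\mathcal S$ and a target example $x_i'\sim\mathcal T_i$ from a space $\mathcal X$. All examples are independent. The null hypothesis is

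$$\mathcal S=\bar{\mathcal T},\qquad\text{where}\qquad \bar{\mathcal T}=\frac1w\sum_{i=1}^w\mathcal T_i .$$

The individual $\mathcal T_i$ may differ from $\mathcal S$. We take $\alpha\in(0,1)$, since the claim is vacuous for $\alpha\ge1$.

### 3.2. Algorithm Overview

Step $i$ is scored by a measurable classifier $\hat g_i:\mathcal X\to\{0,1\}$, where $0$ means source and $1$ means target. The number of correct predictions is

$$K=\sum_{i=1}^w\big(1-\hat g_i(x_i)\big)+\sum_{i=1}^w\hat g_i(x_i'). \tag{1}$$

The classifier is *fixed* if every $\hat g_i$ is the same function $\hat g$. It is *online* if $\hat g_i$ may depend on the examples before step $i$ and on independent randomness.

The detector outputs $\hat f=1$ if $1/2$ lies outside the interval $\Theta_{\rm CP}(K)$ of Clopper & Pearson (1934), and $\hat f=0$ otherwise. Writing $B_\theta\sim\mathrm{Binomial}(2w,\theta)$, this interval is

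$$\Theta_{\rm CP}(s)=\Big[\inf\{\theta:\mathbb P[B_\theta\ge s]\ge\alpha/2\},\ \sup\{\theta:\mathbb P[B_\theta\le s]\ge\alpha/2\}\Big].$$

### 3.3. Algorithm Details

Let $B=B_{1/2}$, and let $k$ be the least integer with $\mathbb P[B\ge w+k]<\alpha/2$. Since $\mathbb P[B\ge w]\ge1/2$, we have $k\ge1$.

Both tails of $B_\theta$ are continuous and monotone in $\theta$. Hence $1/2\in\Theta_{\rm CP}(s)$ exactly when $\mathbb P[B\ge s]$ and $\mathbb P[B\le s]$ are both at least $\alpha/2$. As $B$ is symmetric about $w$,

$$\hat f=1\iff |K-w|\ge k. \tag{2}$$

## 4. Theoretical Guarantees

Our first result says that, for a given mean, equal success probabilities give the heaviest tail (see Appendix A.1 for a proof).

**Lemma 1** (Hoeffding's comparison). *Let $Z$ be a sum of $n$ independent Bernoulli variables, and let $\mu=\mathbb E Z$. For every integer $j\ge\mu$,*

$$\mathbb P[Z>j]\le\mathbb P[\mathrm{Binomial}(n,\mu/n)>j].$$

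Under the null hypothesis, a fixed classifier makes $w$ correct and $w$ incorrect predictions in expectation. Applying the lemma to both counts gives Theorem 4.3 of Jang et al. (see Appendix A.2).

**Theorem 2** (Bound on false positive rate). *If $\mathcal S=\bar{\mathcal T}$, then for any fixed classifier $\hat g$,*

$$\mathbb P[\hat f=0]\ge1-\alpha.$$

By conditioning, the same bound holds for a classifier trained in any way on data independent of the window.

The lemma also controls missed detections. Let $F(\cdot\,;n,\theta)$ denote the distribution function of $\mathrm{Binomial}(n,\theta)$ (see Appendix A.3).

**Corollary 3** (Bound on false negative rate). *If a fixed classifier has accuracy $\mathbb EK/(2w)\ge1/2+\epsilon$, and $2w\epsilon\ge k$, then*

$$\mathbb P[\hat f=1]\ge F(w-k;\,2w,\,1/2-\epsilon).$$

This bound is at least as large as the one in Theorem 4.5 of Jang et al. The condition $2w\epsilon\ge k$ is additional, and Section 5.3 shows that their statement fails without a condition of this kind.

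Finally, we consider online classifiers, which can protect a lucky score by becoming constant. Let $L_0=0,L_1,\dots$ be the random walk with independent steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$ (see Appendix A.4).

**Theorem 4** (Sharp online bound). *If $\mathcal T_i=\mathcal S$ for every $i$, then for any online classifier,*

$$\mathbb P[\hat f=1]\le\mathbb P\Big[\max_{m\le w}|L_m|\ge k\Big]<2\alpha.$$

*For every $w$ and $\alpha$, some source distribution and online classifier attain equality in the first inequality.*

## 5. Counterexamples

These are worst-case examples. They do not conflict with the false positive rates that Jang et al. measured on their benchmarks.

### 5.1. Online classifier, no shift

Take $w=10$ and $\alpha=0.05$. For $s=14,15,16$, the values of $2^{20}\,\mathbb P[B\ge s]$ are $60460$, $21700$ and $6196$. Thus $k=5$.

In ten steps, $L$ cannot visit both $5$ and $-5$. By Eq. (4) in Appendix A.4, the extremal classifier of Theorem 4 therefore has false positive rate

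$$\frac{2\,(21700+6196)}{2^{20}}>0.053>\alpha.$$

### 5.2. Online classifier, no shift on average

Under the averaged null hypothesis, even logistic regression trained by stochastic gradient descent violates the bound.

**Setup.** Let $\mathcal S$ be uniform on $\{-1,1\}$ and let $w$ be even. Set $x_i'=1$ in the first half of the window and $x_i'=-1$ in the second, so that $\bar{\mathcal T}=\mathcal S$. Use $\hat g_i(x)=\mathbb 1(\theta_ix>0)$ with $\theta_1=1$. After scoring step $i$, take a gradient step with learning rate $1$ on the cross-entropy loss

$$\log(1+e^{\theta x_i})+\log(1+e^{-\theta x_i'}).$$

**Analysis.** There are two kinds of steps.

- If $x_i=x_i'$, the step adds $0$ to $K-w$. It replaces $\theta$ by $\theta-\tanh(\theta/2)$, which keeps its sign and does not increase $|\theta|$.
- If $x_i\ne x_i'$, call the step *informative*. It adds $\operatorname{sign}(\theta x_i')$ to $K-w$, and adds $2x_i'/(1+e^{\theta x_i'})$ to $\theta$.

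In the first half, $\theta$ stays positive. Since $e^u-1\le2u$ on $[0,1]$, each step raises $e^\theta$ by at most $4$. Hence $\theta\le\Lambda:=\log(e+2w)$ at the midpoint.

In the second half, each informative step lowers $\theta$ by at least $1$ while $\theta\ge0$. Once $\theta$ is negative, it stays negative. So all but at most $1+\Lambda$ informative steps add $1$ to $K-w$, and

$$K-w\ge N-2(1+\Lambda),$$

where $N\sim\mathrm{Binomial}(w,1/2)$ counts the informative steps. For fixed $\alpha$, Chebyshev's inequality gives $k=O(\sqrt w)$ and $\mathbb P[N\ge w/4]\to1$. The false positive rate therefore tends to $1$ as $w\to\infty$.

### 5.3. Fixed classifier, small advantage

Put $r=\lfloor\sqrt{w\log(2/\alpha)}\rfloor+1$. The second term in Theorem 4.5 of Jang et al. is zero, so that theorem asserts, for $w\ge r$,

$$\mathbb P[\hat f=1]\ge F(w-r;\,2w,\,1/2-\epsilon).$$

Let $\mathcal S$ be the point mass at $0$, let $\mathcal T_i=\mathrm{Bernoulli}(2\epsilon)$, and let $\hat g(x)=x$. The accuracy is $1/2+\epsilon$. An alarm requires some $x_i'=1$, so the left side is at most $2w\epsilon$. As $\epsilon\to0$ it vanishes, while the right side tends to $F(w-r;2w,1/2)>0$.

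## 6. Conclusion

We have given a short proof that the Clopper-Pearson shift detector has level $\alpha$ for every fixed classifier, including a direct proof of the tail comparison on which this rests. Updating the classifier inside the window changes the guarantee. It costs less than a factor of two when no target distribution is shifted, and it can destroy the guarantee when the shifts merely cancel on average.

## A. Proofs

### A.1. Proof of Lemma 1

Write $Z=\sum_iZ_i$ with $Z_i\sim\mathrm{Bernoulli}(p_i)$. By compactness, among the vectors $p\in[0,1]^n$ with sum $\mu$ that maximize $\mathbb P[Z>j]$, we can choose one with least $\sum_ip_i^2$. If the maximum is zero, there is nothing to prove. Otherwise, we show that all the $p_i$ are equal.

For $i\ne\ell$, put $R=Z-Z_i-Z_\ell$ and $c_{i\ell}=\mathbb P[R=j-1]-\mathbb P[R=j]$. Then

$$\mathbb P[Z>j]=\mathbb P[R>j]+(p_i+p_\ell)\,\mathbb P[R=j]+p_ip_\ell\,c_{i\ell}. \tag{3}$$

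Whenever $p_i\ne p_\ell$, this has two consequences:

1. We have $c_{i\ell}<0$. Otherwise, replacing $p_i,p_\ell$ by their average would lower the sum of squares without lowering (3).
2. One of $p_i,p_\ell$ is $0$ or $1$. Otherwise, moving them slightly apart with the same sum would lower their product and so raise (3).

Suppose the $p_i$ are not all equal. By the second fact, some $p_\ell\in\{0,1\}$. By the first, $c_{i\ell}<0$ for every $i$ with $0<p_i<1$. Such an $i$ exists, since otherwise $Z=\mu\le j$ almost surely. Now $Y=Z-Z_\ell$ has mean at most $j$, so

$$0\le(j-\mathbb EY)\,\mathbb P[Y=j]=\sum_{i\ne\ell}\mathbb E\big[(Z_i-p_i)\,\mathbb 1(Y=j)\big]=\sum_{i\ne\ell}p_i(1-p_i)\,c_{i\ell}<0,$$

where the second equality follows by conditioning on $Z_i$. This is a contradiction. □

### A.2. Proof of Theorem 2

By (1), $K$ is a sum of $2w$ independent Bernoulli variables, and

$$\mathbb EK=w-w\,\mathbb E_{\mathcal S}[\hat g]+w\,\mathbb E_{\bar{\mathcal T}}[\hat g]=w.$$

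The same is true of $2w-K$. Applying Lemma 1 to both with $j=w+k-1\ge w$, and using (2), we get

$$\mathbb P[\hat f=1]=\mathbb P[K\ge w+k]+\mathbb P[2w-K\ge w+k]\le2\,\mathbb P[B\ge w+k]<\alpha. \qquad\square$$

### A.3. Proof of Corollary 3

The error count $2w-K$ has mean $2w\rho$ for some $\rho\le1/2-\epsilon$, and $2w\rho\le w-k$. By (2) and Lemma 1 with $j=w-k$,

$$\mathbb P[\hat f=1]\ge\mathbb P[2w-K\le w-k]\ge F(w-k;2w,\rho)\ge F(w-k;2w,1/2-\epsilon). \qquad\square$$

To compare with the bound recalled in Section 5.3, use the inequality $\mathbb P[B\ge w+r]\le e^{-r^2/w}$ (Hoeffding, 1963). Its right side is less than $\alpha/2$, so $k\le r$.

### A.4. Proof of Theorem 4

Write $K-w=\sum_iD_i$ with $D_i=\hat g_i(x_i')-\hat g_i(x_i)$. Given $\hat g_i$ and the past, these two predictions are independent Bernoulli variables with a common mean $q$. So $D_i$ equals each of $\pm1$ with probability $q(1-q)\le1/4$. Averaging, we find that given only $D_1,\dots,D_{i-1}$, it equals each of $\pm1$ with some probability $v_i\le1/4$.

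We can therefore generate $(D_i)$ as follows. At time $i$, toss a fresh coin with success probability $4v_i$. On success, let $D_i$ be the next unused step of $L$, and otherwise let $D_i=0$. In this coupling $K-w=L_m$ for some random $m\le w$, so (2) gives the first inequality.

Since $w+L_w$ has the law of $B$, reflecting the walk after its first visit to $k$ gives

$$\mathbb P\Big[\max_{m\le w}L_m\ge k\Big]=\mathbb P[B\ge w+k]+\mathbb P[B\ge w+k+1]<\alpha. \tag{4}$$

The same holds for $-L$, and a union bound gives the second inequality.

For equality, let $\mathcal S$ be uniform on $\{0,1\}$. Use $\hat g_i(x)=x$ until the running sum of the $D_i$ reaches $\pm k$, and $\hat g_i\equiv0$ afterwards. The running sum then has the law of $L$ stopped at $\pm k$. □

## B. Additional Discussion

### B.1. Restoring the Level with Online Training

The learner can keep training on every example, provided each window is scored by a copy of the classifier saved before that window began. Theorem 2 then gives level $\alpha$ under the averaged null hypothesis, and no data are withheld from training. The cost is that a sliding window must be rescored when the saved copy changes.

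Alternatively, one can run the original algorithm at nominal level $\alpha/2$. Theorem 4 then gives level $\alpha$ whenever every $\mathcal T_i$ equals $\mathcal S$.

### B.2. Random Labels

The binomial law assumed by Jang et al. is correct under a different sampling scheme. Draw $2w$ independent labeled examples, each by tossing a fair coin for the label and then sampling from $\mathcal S$ or $\bar{\mathcal T}$ accordingly. Score each example before training on it.

If $\mathcal S=\bar{\mathcal T}$, each label is independent of its covariate and of the past. Every prediction is therefore correct with conditional probability $1/2$, so the number of correct predictions has the law of $B$. By (2), the level is at most $\alpha$ for any online classifier. This argument does not apply to the original scheme, where each step supplies exactly one example with each label.
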